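# Worst-Case Bias of Single- and Multi-step Models for Forecasting and Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A misspecified single-step model can forecast poorly when it is rolled out, which motivates training a separate predictor for each horizon. Recent work orders the biases of this direct predictor, a single-step model fitted with a multi-step loss, and a single-step model fitted by least squares. It leaves open how much is lost by using a recursive model at all. We answer this question for linear forecasts of an arbitrary stationary process in dimension $d$ over horizon $H$. In the spectral norm of the error covariance, nothing is lost: the powers of one $d\times d$ matrix match the direct predictor exactly. For the excess squared error over the optimal forecast, the worst-case ratio between the best single-step model and the direct predictor is exactly $\min\{H,d+1\}$. For whitened observations, the ratio of total squared errors is at most $60$ for all $d$ and $H$. One-step least squares loses a factor of order $H$ under each criterion, even when $d=1$. With control inputs, the first two results persist if the input response is fitted directly, whereas a fully recursive model can lose a factor of order $H$ however it is trained.

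## Introduction

A learned dynamics model is usually trained to predict one step and then iterated. Its errors can grow quickly with the horizon [3], and this growth is often attributed to the recursion itself [4]. Two remedies are common. One abandons the recursion and fits $H$ predictors, with $Hd^2$ parameters in the linear case. The other keeps the $d^2$ parameters of the single-step model and trains them on the rollout error.

Somalwar, Lee, Pappas and Matni [1] compare these approaches for partially observed linear systems. They prove that the direct predictor has the smallest bias, one-step least squares has the largest, and the multi-step loss lies in between. The middle value is the minimum of a nonconvex problem, and the ordering does not say which end it is close to. The powers of one matrix form a very thin subset of all $H$-step predictors, so one might expect their disadvantage to grow with $H$. We show that in fixed dimension it stays bounded under arbitrary misspecification, and we find the best bound.

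### A. Related Work

*a) Multi-step Identification:* The bias ordering of [1] extends [2] and follows from the nesting of the model classes, as does a similar inequality in [5]. Econometricians have long compared direct and iterated forecasts [6], and McElroy [7] traces their discrepancy chiefly to the fitting criterion. We know of no earlier bound on the ratio between the best recursive predictor and the direct predictor that is uniform over processes and horizons.

*b) Learning under Misspecification:* Rohatgi et al. [8] show that next-token objectives must lose a factor $\Omega(H)$ relative to the best model in a given class, while other estimators need not. Our question is different: we compare the best recursive model with a much larger class. Error bounds for extended dynamic mode decomposition (EDMD) [9], [10] concern the one-step least-squares matrix, which is subject to our lower bound of order $H$.

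*c) Operator Theory:* Theorem II.1 is of Adamyan–Arov–Krein type [11], [12]. The idea of finding a shift-invariant definite subspace for an indefinite form is due to Ball and Helton [13]. Treil and Volberg [14] developed it for weighted norms in which the shift is expansive, and theirs is the closest earlier result. Our observation is that a degenerate weight, zero at lag $0$ and infinite beyond lag $H$, forces the state of the approximant to be the current observation. We give a self-contained constructive proof, using a completion step related to [15] and the classical inertia argument for Stein inequalities. Theorem III.1 borrows the averaging of projections used for approximate group representations [16], [17]. Those theorems allow the dimension to grow, whereas we must keep it fixed and work on a finite window.

### B. Contributions

The table gives worst-case ratios to the direct multi-step predictor.

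| Criterion | One-step least squares | Best single-step model |
|---|---|---|
| Spectral norm of error covariance | $\Omega(H)$ | exactly $1$ |
| Excess squared error | $\Theta(H)$ | exactly $\min\{H,d+1\}$ |
| Squared error, whitened observations | $\Theta(H)$ | at most $60$ |
| Squared error, with inputs | $\Omega(H)$ | $\Omega(H)$ |

- We show that if the error covariance of the direct predictor is bounded by that of a causal time-invariant noise model, then some single-step model obeys the same bound. The construction is spectral and needs no nonconvex optimization.
- We determine the exact worst-case excess bias of the multi-step loss for every $d$ and $H$. The lower bound uses stable, partially observed linear systems.
- We prove a dimension-free bound for whitened observations, and show that no such bound holds without normalization.
- We show that in a controlled system the input response is the only part of the predictor that must be fitted directly to avoid a loss growing with $H$.

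The upper bounds use only stationarity, so they also cover nonlinear systems.

**Notation:** We write $\operatorname{Cov}(\xi)=\mathbf E\,\xi\xi^\top$, and $y_{a:b}$ for the stacked vector $(y_a,\dots,y_b)$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius (Hilbert–Schmidt) norm, and $\rho(\cdot)$ is the spectral radius. The block down-shift $Z\in\mathbb R^{Hd\times Hd}$ maps $(a_1,\dots,a_H)$ to $(0,a_1,\dots,a_{H-1})$.

## I. Problem Formulation

Let $(y_t)_{t\in\mathbb Z}$ be a stationary process in $\mathbb R^d$ with finite covariance $\Sigma_y=\operatorname{Cov}(y_t)\succ0$. The example studied in [1] is the steady state of

$$x_{t+1}=Ax_t+Bu_t+B_ww_t,\qquad y_t=Cx_t+D_vv_t,\tag{1}$$

where $\rho(A)<1$ and $u_t,w_t,v_t$ are independent standard Gaussian white noises. As in the misspecified analysis of [1], we first omit inputs. They return in Section IV.

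A predictor is a matrix $G\in\mathbb R^{Hd\times d}$. Its error covariance and loss are

$$\mathcal E(G)=\operatorname{Cov}(y_{1:H}-Gy_0),\qquad L(G)=\operatorname{tr}\mathcal E(G).$$

Part of this error is unavoidable. Let $\mathcal H_t$ be an increasing family of closed subspaces of $L^2$, such that $\mathcal H_t$ contains the coordinates of $y_t$ and the time shift maps $\mathcal H_t$ onto $\mathcal H_{t+1}$. Let $\hat y_{k|t}$ be the coordinatewise projection of $y_k$ onto $\mathcal H_t$. Our upper bounds hold for any such family. Unless stated otherwise, $\mathcal H_t$ is spanned by all $y_s$ with $s\le t$, so that for (1) the projection is the Kalman forecast. Set

$$\mathcal E_\star=\operatorname{Cov}(y_{1:H}-\hat y_{1:H|0}),\qquad \Delta(G)=\mathcal E(G)-\mathcal E_\star=\operatorname{Cov}(\hat y_{1:H|0}-Gy_0).$$

The *excess loss* is $R(G)=\operatorname{tr}\Delta(G)$.

The three predictors below are the infinite-data versions of the estimators in [1]. Their losses are the irreducible errors, or biases, compared there.

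### A. Single-step Predictors

A model $\Theta\in\mathbb R^{d\times d}$ has the rollout $G(\Theta)$ with blocks $\Theta,\Theta^2,\dots,\Theta^H$. Let $G_k=\mathbf E[y_ky_0^\top]\Sigma_y^{-1}$. One-step least squares selects $\Theta=G_1$, so $G^{SS}=G(G_1)$.

### B. Multi-step Predictors

The direct predictor $G^{MS}$ has blocks $G_1,\dots,G_H$. Its residual is orthogonal to $y_0$, so every $G$ satisfies

$$\mathcal E(G)=\mathcal E(G^{MS})+(G-G^{MS})\Sigma_y(G-G^{MS})^\top.\tag{2}$$

### C. Intermediate Formulations

The intermediate predictor $G^I$ minimizes $L(G(\Theta))$ over $\Theta$. The minimum is attained because the first block of the loss is coercive in $\Theta$. The ordering from [1] reads

$$L(G^{MS})\le L(G^I)\le L(G^{SS}).$$

## II. General Misspecified Setting

Call a symmetric matrix $\Lambda\in\mathbb R^{Hd\times Hd}$ an *envelope* if

$$\Lambda\succeq Z\Lambda Z^\top .$$

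Since $Z^H=0$, the identity $\Lambda-Z\Lambda Z^\top=\gamma\gamma^\top$ is equivalent to $\Lambda=\Gamma\Gamma^\top$ with $\Gamma=[\gamma,Z\gamma,\dots,Z^{H-1}\gamma]$. Envelopes are therefore exactly the output covariances of causal time-invariant linear systems that start at rest and are driven by white noise.

Sums of envelopes are envelopes, and so is $\sigma^2I$. The matrix $\mathcal E_\star$ is also an envelope. Indeed, by stationarity $Z\mathcal E_\star Z^\top$ is the error covariance of the projection of $y_{1:H}$ onto $\mathcal H_1$, and $\mathcal H_1\supseteq\mathcal H_0$.

**Theorem II.1.** *Let $\Lambda$ be an envelope with $\mathcal E(G^{MS})\preceq\Lambda$. Then there is a real $d\times d$ matrix $\Theta$ with $\rho(\Theta)\le1$ and*

$$\mathcal E(G(\Theta))\preceq\Lambda .$$

*Proof.* Suppose first that $\Lambda\succ Z\Lambda Z^\top$ and $\Lambda\succ\mathcal E(G^{MS})$. Let $n=(H+1)d$, and define

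$$\mathcal T=\operatorname{Cov}(y_{0:H}),\qquad K=\mathcal T-\begin{bmatrix}0_{d\times d}&0\\0&\Lambda\end{bmatrix}.$$

The top left block of $K$ is $\Sigma_y\succ0$, and its Schur complement is $\mathcal E(G^{MS})-\Lambda\prec0$. So $K$ has $d$ positive and $Hd$ negative eigenvalues.

Let $E_0=[I_{Hd}\ \ 0]$ and $E_1=[0\ \ I_{Hd}]$ be the $Hd\times n$ matrices that delete the last and the first block. Stationarity gives $E_0\mathcal TE_0^\top=E_1\mathcal TE_1^\top$, and hence

$$E_0KE_0^\top-E_1KE_1^\top=\Lambda-Z\Lambda Z^\top\succ0.$$

By Lemma A.1, there is a real $n\times n$ matrix $F$ with

$$E_0F=E_1,\qquad K-FKF^\top\succ0.\tag{3}$$

A left eigenvector $x$ of $F$ with eigenvalue of modulus one would give $x(K-FKF^\top)x^*=0$, contrary to (3). The real row vectors therefore split as $\mathcal S\oplus\mathcal U$, where $\mathcal S$ and $\mathcal U$ are the left invariant subspaces for the eigenvalues inside and outside the unit circle.

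Put $\phi(x)=xKx^\top$. By (3), $\phi(xF)<\phi(x)$ for $x\ne0$. The forward iterates of a nonzero $x\in\mathcal S$ tend to zero, so $\phi(x)>0$. The backward iterates within $\mathcal U$ of a nonzero $x\in\mathcal U$ tend to zero, so $\phi(x)<0$. Thus $\dim\mathcal S\le d$ and $\dim\mathcal U\le Hd$. The dimensions sum to $n$, so both are equalities.

Let the columns of $O\in\mathbb R^{n\times d}$ span the stable right invariant subspace of $F$. Then $\mathcal U=\{x:xO=0\}$. Write $O_0,\dots,O_H$ for the blocks of $O$. If $vO_0=0$ for a nonzero row vector $v$, then $x=(v,0,\dots,0)$ lies in $\mathcal U$ although $\phi(x)=v\Sigma_yv^\top>0$. So $O_0$ is invertible, and we normalize it to $I$.

Define $\Theta$ by $FO=O\Theta$, so that $\rho(\Theta)<1$. From (3) we get $E_1O=E_0O\Theta$, that is, $O_k=\Theta^k$. The rows of $[-G(\Theta)\ \ I]$ are therefore linearly independent elements of $\mathcal U$, and

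$$\mathcal E(G(\Theta))-\Lambda=[-G(\Theta)\ \ I]\,K\,[-G(\Theta)\ \ I]^\top\prec0.$$

In general, apply this argument to $\Lambda+\eta\operatorname{diag}(I,2I,\dots,HI)$, which satisfies both strict inequalities for $\eta>0$. By (2), the resulting matrices stay bounded as $\eta\to0$. Any limit point has the required properties. ∎

The model is thus found by subtracting the envelope from the autocovariance matrix and extracting a stable invariant subspace. For each tolerance $\eta$, this takes a few standard decompositions of matrices of size $O(Hd)$.

Some condition on $\Lambda$ is needed. If $y_{t+2}=-y_t$ is scalar with unit variance and $H=2$, then $\mathcal E(G^{MS})=\operatorname{diag}(1,0)$, while every rollout has second-step error $(1+\Theta^2)^2\ge1$.

**Corollary II.2.** *For every stationary process and every horizon,*

$$\min_\Theta\|\mathcal E(G(\Theta))\|=\|\mathcal E(G^{MS})\|,\qquad \min_\Theta\|\Delta(G(\Theta))\|=\|\Delta(G^{MS})\|.$$

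*Proof.* By (2), each left side is at least the right side. For the converse, apply Theorem II.1 to the envelopes $\|\mathcal E(G^{MS})\|I$ and $\mathcal E_\star+\|\Delta(G^{MS})\|I$. ∎

In the worst case over unit-norm linear functionals of the future trajectory, $d^2$ parameters therefore predict exactly as well as $Hd^2$ parameters.

The proof also applies to an estimated block Toeplitz matrix $\hat{\mathcal T}$. If $(1-\epsilon)\mathcal T\preceq\hat{\mathcal T}\preceq(1+\epsilon)\mathcal T$ with $\epsilon<1$, then every $\mathcal E(G)$ is estimated within the same factors. The model obtained from $\hat{\mathcal T}$ then attains the first minimum up to a factor $(1+\epsilon)/(1-\epsilon)$.

### A. Comparison of Predictor Bias

We can now measure the gaps in the ordering of [1].

**Theorem II.3.** *For every stationary process and all $d,H\ge1$,*

$$R(G^I)\le\min\{H,d+1\}\,R(G^{MS}),\qquad R(G^{SS})\le H\,R(G^{MS}).$$

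*The same inequalities hold with $L$ in place of $R$. For every $d$ and $H$,*

$$\sup\frac{R(G^I)}{R(G^{MS})}=\min\{H,d+1\},$$

*where the supremum is over the systems (1) with $B=0$ and $R(G^{MS})>0$.*

*Proof.* Let $\sigma^2=\|\Delta(G^{MS})\|$. By Corollary II.2, some $\Theta$ satisfies $\Delta(G(\Theta))\preceq\sigma^2I$. By (2), the matrix $\Delta(G(\Theta))-\Delta(G^{MS})$ is positive semidefinite of rank at most $d$. It is also at most $\sigma^2I$, because $\Delta(G^{MS})\succeq0$. Hence

$$R(G^I)\le R(G(\Theta))\le R(G^{MS})+d\sigma^2\le(d+1)R(G^{MS}).\tag{4}$$

Next let $r_k=\hat y_{k|0}-G_1^ky_0$ and $\delta_k=\mathbf E\|\hat y_{k|0}-G_ky_0\|^2$. By orthogonality,

$$\mathbf E\|r_k\|^2=\delta_k+\mathbf E\|(G_k-G_1^k)y_0\|^2 .$$

The vector $(G_k-G_1^k)y_0$ is the projection of $\hat y_{k|1}-G_1^{k-1}y_1$ onto the span of $y_0$. The latter vector is a time shift of $r_{k-1}$, so $\mathbf E\|r_k\|^2\le\delta_k+\mathbf E\|r_{k-1}\|^2$. Since $r_0=0$, we get $\mathbf E\|r_k\|^2\le R(G^{MS})$ for each $k\le H$. Thus $R(G^I)\le R(G^{SS})\le HR(G^{MS})$.

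The inequalities pass to $L=R+\operatorname{tr}\mathcal E_\star$ because $\operatorname{tr}\mathcal E_\star\ge0$. Lemma A.2 gives the matching lower bound. ∎

Once $H>d$, a longer horizon does not increase the worst-case cost of recursion. The spectral construction attains the factor $d+1$ to any tolerance, so this guarantee does not require solving the nonconvex training problem.

### B. Example

One-step least squares has no comparable guarantee. Let $H\ge2$, $\epsilon=1/H$ and $y_t=s_t+n_t$. Here $s_t$ is a scalar first-order autoregression with pole $a$ and variance $1-\epsilon$, and $n_t$ is independent white noise of variance $\epsilon$. Then $\Sigma_y=1$ and $G_k=(1-\epsilon)a^k$. As $a\uparrow1$,

$$L(G^{MS})\to2-\epsilon,\qquad L(G^{SS})-L(G^{MS})\to(1-\epsilon)^2\sum_{k=0}^{H-1}\bigl(1-(1-\epsilon)^k\bigr)^2 .$$

As $H\to\infty$, the last expression is $(c+o(1))H$, where $c=\int_0^1(1-e^{-x})^2dx>1/6$.

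Each of $L$, $R$, $\|\mathcal E\|$ and $\|\Delta\|$ is at most $L(G^{MS})$ at $G^{MS}$. Each is at least $L(G^{SS})-L(G^{MS})$ at $G^{SS}$, because the last term of (2) has rank one. So for large $H$ and $a$ close enough to $1$, one-step least squares is worse than the direct predictor by a factor of at least $H/12$ under all four criteria. Independent copies give the same ratios in every dimension. On the scalar system, Theorem II.3 shows that the multi-step loss is within a factor $2$ in both $L$ and $R$.

## III. Whitened Setting

When $d\ge H-1$, Theorem II.3 does not separate the two training losses. We now remove the dependence on $d$ for the total loss $L$, provided the observations are normalized.

**Theorem III.1.** *If $\Sigma_y=I$, then for every $H$ there is a real matrix $\Theta$ with $\|\Theta\|\le1$ and*

$$L(G(\Theta))\le60\,L(G^{MS}).$$

*For general $\Sigma_y$ with condition number $\kappa$, it holds that $L(G^I)\le60\,\kappa\,L(G^{MS})$.*

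*Proof.* The second claim follows from the first applied to $\Sigma_y^{-1/2}y_t$, so let $\Sigma_y=I$. If $H\le12$, take the contraction $\Theta=G_1$ and use Theorem II.3. Assume now that $H\ge13$.

Let $\mathcal H$ be the real Hilbert space spanned by the coordinates of all $y_t$, and let $U$ be the unitary time shift on it. Define the isometries $V_j:\mathbb R^d\to\mathcal H$ by $V_ja=a^\top y_j$, and let $P_j=V_jV_j^*$. For all $\Theta$, $j$ and $k\ge0$,

$$\mathbf E\|y_k-\Theta^ky_0\|^2=\|U^kV_j-V_j(\Theta^\top)^k\|_F^2.\tag{5}$$

The direct predictor has $k$-step error $D_k=d-\|G_k\|_F^2$, and $\|P_i-P_j\|_F^2=2D_{|i-j|}$. Put

$$\bar D=\frac{L(G^{MS})}H,\qquad M=\frac1H\sum_{j=0}^{H-1}P_j,\qquad\delta=\operatorname{tr}(M-M^2).$$

Every finite-rank operator $Y$ satisfies

$$\frac1H\sum_{j=0}^{H-1}\|P_j-Y\|_F^2=d-2\operatorname{tr}(MY)+\|Y\|_F^2=\delta+\|M-Y\|_F^2.\tag{6}$$

Let $s=\max\{\|M-P_0\|_F,\|M-P_H\|_F\}$. Taking $Y=P_0$ and $Y=P_H$ in (6) gives $\delta+s^2\le2\bar D$. Since $UMU^*-M=(P_H-P_0)/H$, we also have $\|UM-MU\|_F\le2s/H$.

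Lemma B.1 now supplies an index $j$, a contraction $T\in\mathbb R^{d\times d}$ and a linear map $X:\mathbb R^d\to\mathcal H$ with

$$\|V_j-X\|_F^2\le6\delta,\qquad\|UX-XT\|_F\le4s/H.$$

Telescoping gives $\|U^kX-XT^k\|_F\le4sk/H$. With $\Theta=T^\top$, equation (5), the triangle inequality and Cauchy–Schwarz yield

$$\mathbf E\|y_k-\Theta^ky_0\|^2\le\Bigl(2\sqrt{6\delta}+\frac{4sk}H\Bigr)^2\le\Bigl(24+\frac{16k^2}{H^2}\Bigr)(\delta+s^2)\le\Bigl(48+\frac{32k^2}{H^2}\Bigr)\bar D.$$

For $H\ge13$ we have $\sum_{k=1}^Hk^2\le3H^3/8$. Summing over $k$ completes the proof. ∎

The model in this proof is a one-step regression on the leading principal components of a window of length $H$, aligned with the current observation. The window is used only for training. Forecasts still depend on $y_0$ alone.

### A. Comparison

The example in Section II-B has $\Sigma_y=I$, so whitening does not help one-step least squares. For the multi-step loss, some normalization is necessary.

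**Proposition III.2.** *For $d=H+1$, the supremum of $L(G^I)/L(G^{MS})$ over the systems (1) with $B=0$ is at least $\sqrt H$.*

The proof is in Appendix B. In high dimension, the scaling of the coordinates thus determines whether a constant-factor guarantee is possible.

## IV. Control Performance

We now restore the inputs in (1). Let $\mathcal H_t$ be spanned by $y_s$ for $s\le t$ and $u_s$ for $s<t$. A predictor $(G,G_u)$ forecasts $y_{1:H}$ by $Gy_0+G_uu_{0:H-1}$, with error covariance $\mathcal E(G,G_u)$. The true input response $\Gamma_u=\mathbf E[y_{1:H}u_{0:H-1}^\top]$ is block lower triangular and Toeplitz. Since $u_{0:H-1}$ is white and orthogonal to $\mathcal H_0$,

$$\mathcal E(G,G_u)=\mathcal E(G)-\Gamma_u\Gamma_u^\top+(G_u-\Gamma_u)(G_u-\Gamma_u)^\top.\tag{7}$$

The direct predictor is $(G^{MS},\Gamma_u)$. We call $(G(\Theta),\Gamma_u)$ a *hybrid* predictor: its free response is recursive, and its input response is fitted directly. The Kalman forecast with known inputs has error covariance $\mathcal E_\star-\Gamma_u\Gamma_u^\top$. The excess covariance of $(G,\Gamma_u)$ is therefore still $\Delta(G)$, and the bound $\min\{H,d+1\}$ holds for the best hybrid predictor.

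As in [1], consider the planning cost $\mathbf E[\|y_{1:H}\|^2+\|u_{0:H-1}\|^2]$. We evaluate one $H$-step plan, started from the steady state of the training process. A forecast $g$ of the free response gives the plan

$$u(g)=-(I+\Gamma_u^\top\Gamma_u)^{-1}\Gamma_u^\top g.$$

The best plan given the entire past is $u^\star=u(\hat y_{1:H|0})$.

**Proposition IV.1.** *Every envelope that bounds $\mathcal E(G^{MS},\Gamma_u)$ also bounds the error covariance of some hybrid predictor. Moreover, there is a $\Theta$ whose plan $u=u(G(\Theta)y_0)$ satisfies*

$$\operatorname{Cov}(u-u^\star)\preceq\tfrac14\|\Delta(G^{MS})\|\,I$$

*and costs at most $(d+1)R(G^{MS})$ more than $u^\star$.*

*Proof.* If $\Lambda$ is an envelope, so is $\Lambda+\Gamma_u\Gamma_u^\top$. Theorem II.1 and (7) give the first claim.

For the second, take $\Theta$ as in (4). The matrix $(I+\Gamma_u^\top\Gamma_u)^{-1}\Gamma_u^\top$ has norm at most $1/2$, which gives the covariance bound. Completing the square shows that the excess cost is

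$$\mathbf E\bigl\|(I+\Gamma_u^\top\Gamma_u)^{-1/2}\Gamma_u^\top\bigl(G(\Theta)y_0-\hat y_{1:H|0}\bigr)\bigr\|^2\le R(G(\Theta)),$$

and (4) applies. ∎

The input response cannot be made recursive at a similar price.

**Proposition IV.2.** *For the scalar delay system $y_{t+2}=u_t$, the direct predictor has loss $1$ for every $H$. Every recursive model $\hat y_{t+1}=\theta\hat y_t+bu_t$ has loss at least $2(H-2)/3$.*

*Proof.* The output $y_1=u_{-1}$ is orthogonal to $y_0=u_{-2}$ and to $u_{0:H-1}$, while every later output is a known input. So the direct loss is $1$. For $k\ge3$, comparing the coefficients of $u_{k-1},u_{k-2},u_{k-3}$ bounds the $k$-step error of the rollout below by

$$b^2+(1-\theta b)^2+\theta^4b^2\ge2(\theta b)^2+(1-\theta b)^2\ge\tfrac23 .$$

Summing over $k$ gives the claim. ∎

The Kalman forecast is exact in this example, so the same separation holds for the excess loss. In fixed dimension, an advantage for direct prediction that grows with $H$ and survives multi-step training must therefore come from the input response.

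## V. Nonlinear Systems

Let $x_t$ be a stationary Markov process with law $\pi$ and Koopman operator $(\mathcal Kf)(x)=\mathbf E[f(x_1)\mid x_0=x]$. Let $\psi$ be a vector of $d$ linearly independent real functions in $L^2(\pi)$, and let $\Pi$ project onto their span. This span need not be invariant under $\mathcal K$.

**Corollary V.1.** *For every $H$ there is a real matrix $\Theta$ such that*

$$\sum_{k=1}^H\|\mathcal K^k\psi-\Theta^k\psi\|_{L^2(\pi)}^2\le\min\{H,d+1\}\sum_{k=1}^H\|(I-\Pi)\mathcal K^k\psi\|_{L^2(\pi)}^2 .$$

*If the dynamics are deterministic and $\psi$ is orthonormal, the factor can be replaced by $60$.*

*Proof.* Take $y_t=\psi(x_t)$, and let $\mathcal H_t$ consist of all square-integrable functions of $(x_s)_{s\le t}$. Then $\hat y_{k|0}=(\mathcal K^k\psi)(x_0)$, and the two sums are $R(G(\Theta))$ and $R(G^{MS})$. Theorem II.3 gives the first claim. For deterministic dynamics $\mathcal E_\star=0$, so $R=L$ and Theorem III.1 applies. ∎

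The sum on the right is the error that the dictionary forces on any linear forecast. One matrix attains it up to a factor bounded independently of the horizon, with no mixing or spectral gap assumption. The EDMD matrix [9] is $G_1$, and Section II-B shows that it lacks this property.

## VI. Conclusion

For linear forecasting in fixed dimension, the horizon-dependent disadvantage of single-step models is caused by the one-step training loss. Recursion itself costs nothing in spectral norm, exactly $\min\{H,d+1\}$ in worst-case excess loss, and at most a universal constant in whitened loss. With inputs, recursion can cost a factor of order $H$, and fitting the input response directly removes this cost.

Three questions remain open. The constant $60$ is not optimized. For the unnormalized total loss in high dimension, we only locate the worst-case ratio between $\sqrt H$ and $H$. Finally, Proposition IV.1 concerns a single plan, and does not establish stability of the receding-horizon controller.

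## Appendix A. Proofs of Section II Results

### A. Proof of Theorem II.1

**Lemma A.1.** *Let $K\in\mathbb R^{n\times n}$ be symmetric and invertible, with $E_0KE_0^\top\succ E_1KE_1^\top$. Then some real $F$ satisfies (3).*

*Proof.* The form $\operatorname{diag}(K,-K)$ on row vectors of length $2n$ has $n$ positive and $n$ negative eigenvalues. By hypothesis, it is positive definite on the row space of $[E_0\ \ E_1]$, which has dimension $n-d$. By Sylvester's law of inertia, the complement of this space that is orthogonal for the form contains a positive definite subspace of dimension $d$. Let the rows of $[X_0\ \ X_1]$ be a basis of that subspace, and set

$$F_0=\begin{bmatrix}E_0\\X_0\end{bmatrix},\qquad F_1=\begin{bmatrix}E_1\\X_1\end{bmatrix}.$$

Then $F_0KF_0^\top-F_1KF_1^\top$ is block diagonal and positive definite. A small perturbation preserves positive definiteness and makes the last $d\times d$ block of $X_0$ invertible. Then $F_0$ is invertible, and $F=F_0^{-1}F_1$ satisfies $K-FKF^\top\succ0$. The first $Hd$ rows of $F_0F=F_1$ read $E_0F=E_1$. ∎

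### B. Proof of Theorem II.3

For $0<a<1$, consider the scalar Gaussian autoregression and its partial observation

$$z_{t+1}=az_{t-d}+\sqrt{1-a^2}\,w_t,\qquad \tilde y_t=(z_t,\dots,z_{t-d+1}),\qquad y_t=W^{1/2}\tilde y_t,\tag{8}$$

where $W\succ0$ is diagonal. This is a stable system of the form (1), whose state $(z_t,\dots,z_{t-d})$ has identity covariance. After conjugating $\Theta$ by $W^{1/2}$, we may work with $\tilde y_t$ and give its $i$th coordinate the weight $W_{ii}$ in the loss.

**Lemma A.2.** *Let $W=\operatorname{diag}(1,a,\dots,a)$ in (8). For fixed $d$ and $H$, the ratio $R(G^I)/R(G^{MS})$ tends to $\min\{H,d+1\}$ as $a\downarrow0$.*

*Proof.* The optimal forecast is $\hat z_{k|0}=az_{k-d-1}$ for $1\le k\le d+1$, and it has $L^2$ norm at most $a^2$ for $k>d+1$. For $k=1$ it is orthogonal to $\tilde y_0$. For $2\le k\le d+1$ it equals $a$ times coordinate $d+2-k$ of $\tilde y_0$. The first coordinate therefore contributes $a^2+O(a^4)$ to $R(G^{MS})$.

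The optimal forecast of any other coordinate either is a coordinate of $\tilde y_0$ or has norm at most $a$. These coordinates have weight $a$, so $R(G^{MS})=a^2+O(a^3)$.

Let $\Theta$ be the intermediate model, and let $\theta^\top=e_1^\top\Theta$ be its first row. By (4), its excess loss is $O(a^2)$. The first step alone contributes

$$a^2+\|\theta\|^2+a\sum_{i=2}^d\|e_i^\top\Theta-e_{i-1}^\top\|^2 .$$

Hence $\theta=O(a)$ and $\Theta\to S$, where $e_1^\top S=0$ and $e_i^\top S=e_{i-1}^\top$ for $i\ge2$. It follows that

$$e_1^\top\Theta^k=\theta^\top\Theta^{k-1}=\theta^\top S^{k-1}+o(a).$$

For $2\le k\le d+1$, the row $\theta^\top S^{k-1}$ vanishes beyond its first $d+1-k$ entries. The optimal forecast has coefficient $a$ in entry $d+2-k$. Since $\operatorname{Cov}(\tilde y_0)=I$, each such step $k\le H$ contributes at least $a^2(1-o(1))$. Together with the first step, this gives

$$R(G^I)\ge\min\{H,d+1\}\,a^2(1-o(1)).$$

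The reverse bound was proved in Section II-A. ∎

## Appendix B. Proofs of Section III Results

### A. Proof of Theorem III.1

**Lemma B.1.** *In the notation of the proof of Theorem III.1, there are an index $j$, a contraction $T\in\mathbb R^{d\times d}$ and a linear map $X:\mathbb R^d\to\mathcal H$ such that*

$$\|V_j-X\|_F^2\le6\delta,\qquad\|UX-XT\|_F\le2\|UM-MU\|_F .$$

*Proof.* The finite-rank operator $M$ has eigenvalues $\mu_i\in[0,1]$ with sum $d$. Let $\chi(x)=\max\{2x-1,0\}$ and $\Phi=\chi(M)$. Then $0\preceq\Phi\preceq I$ and $2M\Phi-\Phi^2=\Phi$. In an orthonormal eigenbasis of $M$, the entries of $U\Phi-\Phi U$ are $U_{il}(\chi(\mu_l)-\chi(\mu_i))$. Since $\chi$ is $2$-Lipschitz,

$$\|U\Phi-\Phi U\|_F\le2\|UM-MU\|_F.\tag{9}$$

Let $Q$ be the orthogonal projection onto the range of $\Phi$, and let $q$ be its rank. Put $\beta=\sum_i\min\{\mu_i,1-\mu_i\}$, so that $\beta\le2\delta$. From $\sum_i\mu_i=d$ we obtain

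$$d-\operatorname{tr}\Phi=\beta,\qquad q-d=\sum_{\mu_i>1/2}(1-\mu_i)-\sum_{\mu_i\le1/2}\mu_i\le\beta .$$

We next reduce the dimension to at most $d$. If $q\le d$, let $Q'=Q$. Otherwise, the real Schur form shows that $QUQ$, acting on the range of $Q$, has an invariant subspace of dimension $d$ or $d-1$. Let $Q'$ be the orthogonal projection onto it. In both cases

$$QUQ'=Q'UQ',\qquad\operatorname{tr}(Q-Q')\le2\max\{q-d,0\}\le2\beta .$$

Applying (6) with $Y=\Phi Q'$ gives

$$\frac1H\sum_{j=0}^{H-1}\|P_j-\Phi Q'\|_F^2=d-\operatorname{tr}(\Phi Q')\le\beta+\operatorname{tr}(Q-Q')\le6\delta .$$

Fix $j$ with $\|P_j-\Phi Q'\|_F^2\le6\delta$.

Take a singular value decomposition $V_j^*\Phi Q'=\sum_is_ia_ib_i^*$, where $s_i\ge0$, the $b_i$ are an orthonormal basis of the range of $Q'$, and the $a_i\in\mathbb R^d$ are orthonormal. This is possible because $Q'$ has rank at most $d$. Define

$$J=\sum_ib_ia_i^\top,\qquad X=\Phi J,\qquad T=J^*UJ .$$

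Then $JJ^*=Q'$, $\|T\|\le1$ and $\|X\|_F=\|\Phi Q'\|_F$. Also,

$$\operatorname{tr}(V_j^*X)=\sum_is_i\ge\sum_is_i\langle b_i,V_ja_i\rangle=\operatorname{tr}(P_j\Phi Q').$$

Expanding the squares gives $\|V_j-X\|_F^2\le\|P_j-\Phi Q'\|_F^2\le6\delta$.

Finally, $XT=\Phi Q'UJ=\Phi QUJ=\Phi UJ$. So $UX-XT=(U\Phi-\Phi U)J$, and (9) gives the second bound. ∎

### B. Proof of Proposition III.2

We use (8) with $d=H+1$. For fixed $W$, both $L(G^I)$ and $L(G^{MS})$ are continuous as $a\uparrow1$, since the covariances converge and the minimizers stay bounded. It therefore suffices to treat $a=1$, where $z_t$ has period $d+1$ and is white within a period.

Identify the variables of one period with an orthonormal basis $e_0,\dots,e_d$, indexed modulo $d+1$. Label them so that the time shift is $Ue_i=e_{i+1}$ and the unobserved variable is $e_0$. Write $x(i)$ for the $i$th coordinate of a vector $x$. As in (5), a single-step model is an operator $T$ on $\operatorname{span}(e_1,\dots,e_d)$, with loss

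$$\sum_{i=1}^d\omega_i\sum_{k=1}^H\|e_{i+k}-T^ke_i\|^2 ,$$

where the $\omega_i$ are the diagonal entries of $W$ in the new order. The direct predictor errs only when $i+k\equiv0$, so its loss is $\sum_{i\ge2}\omega_i$.

Take $\omega_d=1$ and $\omega_i=\epsilon$ for $1<i<d$, and let $\omega_1\to\infty$. The direct loss is $1+(H-1)\epsilon$. Since $\epsilon>0$ is arbitrary, it is enough to show that the minimal single-step loss has lower limit at least $\sqrt H$.

Consider a sequence along which the minimal loss is bounded. The terms with $k=1$ keep the minimizers bounded, so we may pass to a limit $T$. It satisfies $T^ke_1=e_{1+k}$ for $k\le H$, and hence $Te_i=e_{i+1}$ for $i<d$. With $p=e_0-Te_d$, this means

$$Tx=Ux-x(d)\,p,\qquad p(0)=1 .$$

For $0\le k<H$, let $\xi_k=e_k-T^{k+1}e_d$ and $c_k=(T^ke_d)(d)$. The coordinate $e_d$ contributes $\ell=\sum_{k<H}\|\xi_k\|^2$ to the loss. We have $\xi_0=p$ and $\xi_k=U\xi_{k-1}+c_kp$. As formal power series modulo $\zeta^H$, this says

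$$\sum_k\xi_k\zeta^k=\Bigl(\sum_kc_k\zeta^k\Bigr)\Bigl(\sum_kU^kp\,\zeta^k\Bigr).$$

Coordinate $0$ of the left side is the constant series $1$, because $T^{k+1}e_d$ has no $e_0$ component. So $\sum_kp(-k)\zeta^k$ is the inverse of $\sum_kc_k\zeta^k$, and

$$U^kp=\sum_{j=0}^kp(-j)\,\xi_{k-j},\qquad0\le k<H .$$

Coordinate $k$ of $U^kp$ equals $1$. By Cauchy–Schwarz, $1\le\|p\|^2\sum_{l\le k}\xi_l(k)^2$. Summing over $k<H$ gives $H\le\|p\|^2\ell\le\ell^2$. Hence $\ell\ge\sqrt H$, as required. ∎
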